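\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{softmax-problem}{Softmax Eclipse Problem}

\begin{document}

\title{Softmax classification and the rare eclipse problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks when several convex sets can still be told apart by a single softmax classifier after random projection.
This requires more than pairwise disjointness, and we determine how much more.
Given $K$ translated and scaled copies of a symmetric convex body in $\mathbb{R}^M$, one softmax classifier separates them whenever they can be dilated by a factor of $\min\{8\log K,\sqrt{M}\}$ without colliding.
This factor is optimal up to an absolute constant for all $K$ and $M$.
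The upper bound comes from a localization inequality for directed electrical networks, and the lower bound from a family of rank-one matrices.
As an application, we give pairwise conditions under which $O(\log K)$ random measurements support softmax classification, along with examples in which pairwise separation survives drastic compression while softmax separation survives almost none.
\end{abstract}

\maketitle

\section{Introduction}

Random projections can preserve the information needed for classification long after they have destroyed the information needed for reconstruction.
Bandeira, Mixon and Recht~\cite{BMR} made this precise with their rare eclipse problem, and they showed that $K$ well-separated convex classes typically remain pairwise disjoint in $O(\log K)$ random dimensions.
Their guarantee supplies $\binom{K}{2}$ unrelated hyperplanes, one for each pair of classes.
Their experiments, however, use multinomial logistic regression, which has only $K$ affine scores and predicts the class whose score is largest.
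The hyperplanes available to such a \textit{softmax classifier} are differences of scores, and so they cannot be chosen independently.
This suggests a question:

\begin{quote}
How much room must a projection leave between each pair of classes for a single softmax classifier to separate all of them?
\end{quote}

For balls, no extra room is needed, thanks to a classical construction.
For ellipsoids of unrelated shapes, we will see that no dilation factor is enough.
The interesting case is that of classes which are bounded by copies of a common, but arbitrary, convex shape.
Approximating this shape by an ellipsoid shows that a factor of $\sqrt{M}$ suffices in dimension $M$, and we know of no better bound in the literature.

Our main result, given in Section~3, is that a factor of $8\log K$ suffices for every shape in every dimension, and that the smaller of these two factors is optimal up to a constant.
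The logarithm does not come from a union bound.
It is the entropy lost by a random walk on the classes.
We use this result to count the random measurements that suffice for softmax classification.
Section~4 contains examples that set the two notions of separation apart, Section~5 lists some open problems, and the longer proofs are in the appendix.

\section{Our Model and Related Work}

Throughout, the classes $S_1,\ldots,S_K\subseteq\mathbb{R}^N$ are nonempty compact convex sets, and $K\geq2$.
We call them \textit{jointly separable} if there are affine functions $f_i(x)=\langle v_i,x\rangle+b_i$ such that
\begin{equation*}
f_i(x)>f_j(x)\qquad\text{whenever }x\in S_i\text{ and }j\neq i.
\end{equation*}
This says that some softmax classifier makes no errors.
Joint separability passes to subsets and subfamilies.
It implies pairwise disjointness, and the two notions agree when $K=2$.
A \textit{random projection} is an $M\times N$ matrix $P$ with iid $\mathcal{N}(0,1)$ entries.

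\begin{softmax-problem}
Given classes $S_1,\ldots,S_K\subseteq\mathbb{R}^N$ and $\eta>0$, find conditions on $M$ and on pairs of classes under which $PS_1,\ldots,PS_K$ are jointly separable with probability $\geq1-\eta$.
\end{softmax-problem}

We need a measure of room that makes sense both before and after projection.
A \textit{shape} is an origin-symmetric compact convex set $Q$ with nonempty interior, and $\|\cdot\|_Q$ is the norm whose unit ball is $Q$.
The \textit{$t$-dilate} of $c+rQ$ is $c+trQ$; radii $r$ are always positive.
Let $D(K,M)$ be the infimum of all $t\geq1$ such that, for every shape $Q\subseteq\mathbb{R}^M$ and every family of at most $K$ sets $c_i+r_iQ$,
\begin{equation*}
\text{the $t$-dilates are pairwise disjoint}
\qquad\Longrightarrow\qquad
\text{the sets are jointly separable.}
\end{equation*}
We write $\mathcal{B}$ for the Euclidean unit ball, $\log$ for the natural logarithm, and $w(S):=\mathbb{E}\sup_{x\in S}\langle x,g\rangle$ for Gaussian width, where $g$ is a standard Gaussian vector.

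The two-class problem is governed by Gordon's escape theorem~\cite{Gordon} and the phase transition of Amelunxen, Lotz, McCoy and Tropp~\cite{ALMT}.
Later work treats quantized measurements~\cite{CXJ} and Gaussian images of cones~\cite{HanRen}.
Joint separability goes by several names.
Bennett and Mangasarian~\cite{BM} test it by linear programming, it is equivalent to separation by a power diagram~\cite{Aurenhammer,Borgwardt}, and Daniely, Sabato and Shalev-Shwartz~\cite{DSS} compare it with the all-pairs method as a hypothesis class.
Random projection is known to preserve a margin that is already present, for two classes~\cite{AV} and for many~\cite{Shi}, and Gaussian comparison for matrix variables has recently been applied to multiclass training on random data~\cite{MatrixCGMT}.
To our knowledge, none of this work derives joint separation from quantitative pairwise separation.

The closest work in terms of technique concerns electrical networks.
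Schild, Rao and Srivastava~\cite{SRS} showed that the entrywise absolute value of the transfer current matrix of an undirected network on $K$ vertices has norm $O(\log^2K)$.
Gurel-Gurevich, Nachmias and Sachdeva~\cite{GNS} improved this to the optimal $O(\log K)$.
Our Proposition~\ref{prop.localization} is a directed, vector-valued version of their bound, and the idea of controlling heat kernel gradients by entropy in this setting should be credited to them.
What we add is the link with separation, the directed version that this link requires, the matching examples, and the consequences for random projection.

\section{Theoretical Results}

Two convex sets fail to be separable precisely when they share a point.
For more sets, the obstruction can be spread over the whole family.
A \textit{network} consists of a finite set $V$ with $|V|\geq2$ and weights $\lambda_{ij}\geq0$ for distinct $i,j\in V$, such that $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$ for every $i$, and the directed graph with edges $E:=\{(i,j):\lambda_{ij}>0\}$ is strongly connected.
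We say that points $\{x_{ij}\}_{(i,j)\in E}$ are \textit{balanced} if
\begin{equation}
\label{eq.balance}
\sum_{(i,j)\in E}\lambda_{ij}(\varphi_i-\varphi_j)\,x_{ij}=0
\qquad\forall\varphi\in\mathbb{R}^V.
\end{equation}
One may picture class $i$ sending the point $x_{ij}$ to class $j$ at rate $\lambda_{ij}$.
Balance means that the points each class sends have the same average as the points it receives.
The following is an instance of the usual theorem of the alternative:

\begin{lemma}
\label{lemma.duality}
The classes $S_1,\ldots,S_K$ fail to be jointly separable if and only if some network on a subset of $\{1,\ldots,K\}$ carries balanced points $x_{ij}\in S_i$.
\end{lemma}

\subsection{The case of balls}

For balls, this obstruction only arises when two of them meet.
Indeed, if the balls $c_i+r_i\mathcal{B}$ are pairwise disjoint, then the scores of their power diagram~\cite{Aurenhammer},
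\begin{equation*}
f_i(x):=\|x\|_2^2-\big(\|x-c_i\|_2^2-r_i^2\big),
\end{equation*}
are affine and satisfy $f_i(x)\geq\|x\|_2^2>f_j(x)$ on the $i$th ball.
After a linear change of variables, the same holds for copies of any one ellipsoid, and in particular for the images of balls under $P$.
Thus, every guarantee for balls in~\cite{BMR} is already a guarantee for softmax classification.

For a general shape $Q\subseteq\mathbb{R}^M$, John's theorem~\cite{John} provides an ellipsoid $\mathcal{E}$ with $Q\subseteq\mathcal{E}\subseteq\sqrt{M}Q$.
Applying the above to the sets $c_i+r_i\mathcal{E}$ gives
\begin{equation}
\label{eq.john}
D(K,M)\leq\sqrt{M}.
\end{equation}

\subsection{The case of an arbitrary shape}

Our main result removes the dimension from \eqref{eq.john}.
It also allows some classes to be given less room than others.

\begin{theorem}
\label{theorem.main}
Take a shape $Q$, classes $S_i\subseteq c_i+r_iQ$, and positive numbers $p_1,\ldots,p_K$ with sum at most $1$.
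If
\begin{equation*}
\|c_i-c_j\|_Q>4\max\{r_i,r_j\}\log\frac{1}{p_ip_j}
\qquad\forall i\neq j,
\end{equation*}
then the classes are jointly separable.
In particular, it suffices that $\|c_i-c_j\|_Q>8\max\{r_i,r_j\}\log K$ for all $i\neq j$.
\end{theorem}

The classes need not resemble each other for this to be useful.
For example, suppose each pair of classes has a linear test $\theta_{ij}$ with $|\langle\theta_{ij},c_i-c_j\rangle|>8\log K$, and suppose that $|\langle\theta_{ij},x-c_k\rangle|\leq1$ for every test, every $k$ and every $x\in S_k$.
Take $Q$ to be the intersection of the slabs $\{x:|\langle\theta_{ij},x\rangle|\leq1\}$ with a large ball.
Then Theorem~\ref{theorem.main} says that the $\binom{K}{2}$ tests can be replaced by $K$ scores.

Between them, \eqref{eq.john} and Theorem~\ref{theorem.main} give the correct order of $D(K,M)$ in every regime:

\begin{theorem}
\label{theorem.sharp}
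For all $K\geq2$ and $M\geq1$,
\begin{equation*}
\frac12\min\Big\{\log_2K,\lfloor\sqrt{M}\rfloor\Big\}
\leq D(K,M)
\leq\min\Big\{8\log K,\sqrt{M}\Big\}.
\end{equation*}
\end{theorem}

The upper bound follows because the $t$-dilates are pairwise disjoint precisely when $\|c_i-c_j\|_Q>t(r_i+r_j)$ for all $i\neq j$.
The lower bound is proved in Section~\ref{section.rankone}.

To see where Theorem~\ref{theorem.main} comes from, write the points in Lemma~\ref{lemma.duality} as $x_{ij}=c_i+u_{ij}$.
When $\lambda_{ij}=\lambda_{ji}$, equation \eqref{eq.balance} is Kirchhoff's law for a circuit with conductances $\lambda_{ij}$, batteries $u_{ji}-u_{ij}$ and voltages $c_i$.
We must therefore show that weak batteries cannot produce a large voltage drop across every edge at once.
Our voltages lie in an arbitrary normed space, and our networks need not be symmetric.
The following inequality covers both features:

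\begin{proposition}
\label{prop.localization}
Take a network, a shape $Q$, and balanced points $x_{ij}=c_i+u_{ij}$.
Suppose $\|u_{ij}\|_Q\leq a_{ij}$, where $a_{ij}>0$.
Then for any positive numbers $\{p_i\}_{i\in V}$ with sum at most $1$,
\begin{equation*}
\sum_{(i,j)\in E}\lambda_{ij}a_{ij}\|c_i-c_j\|_Q
\leq4\sum_{(i,j)\in E}\lambda_{ij}a_{ij}^2\log\frac{1}{p_ip_j}.
\end{equation*}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{theorem.main}]
If the classes are not jointly separable, then Lemma~\ref{lemma.duality} gives balanced points $c_i+u_{ij}$ with $\|u_{ij}\|_Q\leq r_i$.
By Proposition~\ref{prop.localization} with $a_{ij}=r_i$, some edge satisfies $\|c_i-c_j\|_Q\leq4r_i\log(1/(p_ip_j))$, contrary to assumption.
For the last claim, take $p_i=1/K$.
\end{proof}

\subsection{The case of randomly projected classes}

A projection sends $c_i+tr_iQ$ to $Pc_i+tr_iPQ$, and $PQ$ is a shape in the range of $P$.
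Since Theorem~\ref{theorem.sharp} holds for every shape, we need no information about this random one.
We only need to keep the dilates from colliding, which is the original rare eclipse problem.

Given disjoint compact convex sets $A$ and $B$, let $w_\cap(A,B)$ be the Gaussian width of the set of unit vectors in the cone generated by $A-B$.
Corollary~3.1 in~\cite{BMR} states that $PA\cap PB=\emptyset$ with probability $\geq1-\eta$ if $M>(w_\cap(A,B)+\sqrt{2\log(1/\eta)})^2+1$.
A union bound now gives the following:

\begin{corollary}
\label{corollary.gordon}
Take classes $S_i\subseteq c_i+r_iQ$ and $t\geq\min\{8\log K,\sqrt{M}\}$.
Suppose the sets $c_i+tr_iQ$ are pairwise disjoint, and that $w_\cap\leq\omega$ for each pair of them.
If
\begin{equation*}
M>\Bigg(\omega+\sqrt{2\log\bigg(\frac1\eta\binom{K}{2}\bigg)}\Bigg)^2+1,
\end{equation*}
then $PS_1,\ldots,PS_K$ are jointly separable with probability $\geq1-\eta$.
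\end{corollary}

Dilating the classes increases their width, and so Corollary~\ref{corollary.gordon} pays for the factor $t$ in measurements as well as in separation.
When the data are bounded, the first of these costs can be avoided:

\begin{theorem}
\label{theorem.margin}
Take classes $S_i\subseteq(c_i+rQ)\cap\mathcal{B}$ with $w(S_i)\leq\omega$, and put $t=8\log K$.
Suppose the Euclidean distance between any two of the sets $c_i+trQ$ exceeds $4\epsilon$, where $0<\epsilon\leq1$.
If
\begin{equation*}
M\geq\frac{16}{\epsilon^2}\Big(\omega+\sqrt{2\log(3K^2/\eta)}\Big)^2,
\end{equation*}
then $PS_1,\ldots,PS_K$ are jointly separable with probability $\geq1-\eta$.
\end{theorem}

Here, $\omega$ bounds the widths of the undilated classes.
For fixed $\epsilon$ and $\eta$ and for $\omega=O(\sqrt{\log K})$, we obtain softmax classification from $O(\log K)$ measurements, which is the rate that~\cite{BMR} obtains for pairwise separation.
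The proof splits each battery into a part bounded by $Q$ and a Euclidean part, and only the former incurs a logarithm.
This produces a classifier with margin $\epsilon$, which then survives projection by a standard argument in the spirit of~\cite{AV,Shi}.

\section{Joint separation versus pairwise separation}

We now turn to examples.
The first shows that the logarithm in Theorem~\ref{theorem.main} is necessary.
The others show that a random projection can destroy joint separation while leaving ample pairwise separation.

\subsection{Comparison using rank-one matrices}
\label{section.rankone}

Fix $n\geq2$, and let $Q_n\subseteq\mathbb{R}^{n\times n}$ be the unit ball of the norm
\begin{equation*}
\|Z\|_{Q_n}:=\sum_{l=1}^n\max_{1\leq k\leq n}|Z_{kl}|.
\end{equation*}
For $x\in\{\pm1\}^n$, put $S_x:=xx^\top+2Q_n$.
Since $S_x=S_{-x}$, this defines $2^{n-1}$ classes.

\begin{lemma}
\label{lemma.rankone}
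Any two of these classes have centers at distance $2n$ in the norm $\|\cdot\|_{Q_n}$, but the classes are not jointly separable.
\end{lemma}

\begin{proof}
If $y\neq\pm x$, then the signs $s_k:=x_ky_k$ are not all equal.
The $(k,l)$ entry of $xx^\top-yy^\top$ has absolute value $1-s_ks_l$, and so the largest absolute value in every column is $2$.
This gives the first claim.

Write $y\sim x$ if $x$ and $y$ differ in exactly one coordinate.
In this case, $y\neq\pm x$, and $xy^\top-xx^\top$ has a single nonzero column, with entries $\pm2$.
Hence, $xy^\top\in S_x$.
Since $\sum_{y\sim x}y=(n-2)x$, we have $\sum_{y\sim x}xy^\top=\sum_{y\sim x}yx^\top$.
It follows that any affine functions $f_x=f_{-x}$ satisfy
\begin{equation}
\label{eq.zerosum}
\sum_x\sum_{y\sim x}\Big(f_x(xy^\top)-f_y(xy^\top)\Big)
=\sum_x\sum_{y\sim x}\Big(f_x(xy^\top)-f_x(yx^\top)\Big)
=0.
\end{equation}
Joint separation would make every term on the left positive.
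\end{proof}

The $t$-dilates of these classes are pairwise disjoint for all $t<n/2$.
Replacing $Q_n$ by $Q_n\times[-1,1]^{M-n^2}$ then shows that $D(K,M)\geq n/2$ whenever $2^{n-1}\leq K$ and $n^2\leq M$, and this is trivially true for $n=1$ as well.
Taking $n=\min\{\lfloor\log_2K\rfloor+1,\lfloor\sqrt{M}\rfloor\}$ completes the proof of Theorem~\ref{theorem.sharp}.

This failure is visible in training.
Consider the data set in which $xy^\top$ has label $\pm x$ for each pair $y\sim x$.
The multinomial logistic loss at this point is at least $\log(1+e^{-m})$, where $m=f_x(xy^\top)-f_y(xy^\top)$.
By \eqref{eq.zerosum} and Jensen's inequality, no choice of scores brings the average loss below $\log2$.

\subsection{Comparison after random projection}

The classes above are inseparable from the start.
One might hope that the dilation in Corollary~\ref{corollary.gordon} is unnecessary for classes that are jointly separable before projection.
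In fact, a factor of order $\log K$ is still required:

\begin{theorem}
\label{theorem.gap}
Take $n\geq4$, $N\geq2n^2$ and $\eta>0$.
There are $K=2^{n-1}$ jointly separable translates of a shape in $\mathbb{R}^N$ with the following properties:
\begin{itemize}
\item[(a)] If $M\geq n^2$, their $(n/4)$-dilates remain pairwise disjoint with probability $\geq1-\eta$.
\item[(b)] If $M\leq N-n^2$, they remain jointly separable with probability $\leq\eta$.
\end{itemize}
\end{theorem}

Finally, it matters that room is measured by a common shape.
If each class is instead dilated in its own shape, then no factor suffices, even for line segments:

\begin{proposition}
\label{prop.needles}
Take $K\geq3$ and $\eta>0$, and let $e_0,\ldots,e_K$ be the standard basis of $\mathbb{R}^{K+1}$.
The segments $S_i:=ie_0+[-R,R]e_i$ are jointly separable, and for sufficiently large $R$, they have the following properties:
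\begin{itemize}
\item[(a)] If $M\geq3$, the lines containing them remain pairwise disjoint almost surely.
\item[(b)] If $M\leq K$, they remain jointly separable with probability $\leq\eta$.
\end{itemize}
\end{proposition}

These segments are ellipsoids in the sense of~\cite{BMR}, and each pair has $w_\cap\leq\sqrt3$, since it lies in a three-dimensional subspace.
For $K\geq4$, they therefore satisfy the hypothesis under which Section~3.3 of~\cite{BMR} obtains pairwise separation in $O(\log K)$ dimensions.
Yet a softmax classifier needs all $K+1$ random measurements.

\section{Future work}

Theorem~\ref{theorem.sharp} concerns the worst shape.
For a particular shape, the proof of \eqref{eq.john} bounds the necessary dilation by the Banach--Mazur distance to an ellipsoid.
We do not know whether this is the correct order for every shape when the number of classes is unrestricted.

The classes in Theorem~\ref{theorem.gap} are only barely jointly separable before projection.
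It would be interesting to determine how far apart the two measurement thresholds can be for copies of one shape that start with plenty of room.
One could also ask how the factor $\log K$ changes when the scores are polynomials of low degree, or when a small fraction of the data may be misclassified.

\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lemma.duality}}

Consider the compact set
\begin{equation*}
Z:=\big\{(e_i-e_j)\otimes(x,1):i\neq j,\ x\in S_i\big\}\subseteq\mathbb{R}^K\otimes\mathbb{R}^{N+1}.
\end{equation*}
Joint separability says that some linear functional is positive on $Z$, which holds precisely when $0\notin\operatorname{hull}(Z)$.
Since each $S_i$ is convex, the terms of a convex combination that share the same pair $(i,j)$ can be merged.
Thus, $0\in\operatorname{hull}(Z)$ if and only if there are $\lambda_{ij}\geq0$, not all zero, and $x_{ij}\in S_i$ such that
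\begin{equation}
\label{eq.vertexwise}
\sum_j\lambda_{ij}(x_{ij},1)=\sum_j\lambda_{ji}(x_{ji},1)
\qquad\forall i.
\end{equation}
Balanced points on a network satisfy \eqref{eq.vertexwise}.
Conversely, the last coordinate of \eqref{eq.vertexwise} says that $\lambda$ is a circulation, so every edge of positive weight lies on a directed cycle.
Each connected component that contains an edge is therefore a network, and the remaining coordinates of \eqref{eq.vertexwise} give \eqref{eq.balance} on it.

\subsection{Proof of Proposition~\ref{prop.localization}}

For an edge $e=(i,j)$, write $\nabla\varphi(e):=\varphi_i-\varphi_j$.
Define
\begin{equation*}
\pi_i:=\sum_{j:(i,j)\in E}\lambda_{ij}a_{ij}^2+\sum_{j:(j,i)\in E}\lambda_{ji}a_{ji}^2>0.
\end{equation*}
The claim is homogeneous in $\lambda$, so we may assume $\sum_i\pi_i=1$.
Consider the generators
\begin{equation*}
(L\varphi)_i:=\frac{1}{\pi_i}\sum_j\lambda_{ij}(\varphi_j-\varphi_i),
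\qquad
(L^*\varphi)_i:=\frac{1}{\pi_i}\sum_j\lambda_{ji}(\varphi_j-\varphi_i).
\end{equation*}
Since $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$, these are adjoint in $\ell_2(\pi)$, and each generates an irreducible Markov chain with stationary distribution $\pi$.
In this notation, \eqref{eq.balance} reads
\begin{equation}
\label{eq.poisson}
\sum_i\pi_i(L\varphi)_i\,c_i=\sum_{e\in E}\lambda_e\nabla\varphi(e)\,u_e
\qquad\forall\varphi\in\mathbb{R}^V.
\end{equation}
Call $\varphi$ a \textit{density} if $\varphi\geq0$ and $\sum_i\pi_i\varphi_i=1$.
For $z\in V$ and $t\geq0$, define the densities
\begin{equation*}
\alpha_{t,z}:=e^{tL}(\mathbf{1}_z/\pi_z),
\qquad
\beta_{t,z}:=e^{tL^*}(\mathbf{1}_z/\pi_z).
\end{equation*}
They are positive for $t>0$, and they converge exponentially fast to the constant $1$.
Finally, put
\begin{equation*}
G(\varphi):=\sum_{e\in E}\lambda_ea_e|\nabla\varphi(e)|.
\end{equation*}

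\begin{lemma}
\label{lemma.entropy}
For every $z\in V$, both $\int_0^\infty G(\alpha_{t,z})^2\,dt$ and $\int_0^\infty G(\beta_{t,z})^2\,dt$ are at most $2\log(1/\pi_z)$.
\end{lemma}

\begin{proof}
Let $J(\varphi):=\sum_{(i,j)\in E}\lambda_{ij}(\sqrt{\varphi_i}-\sqrt{\varphi_j})^2$.
For a density $\varphi$, Cauchy--Schwarz and the definition of $\pi$ give
\begin{equation}
\label{eq.cs}
G(\varphi)^2
\leq J(\varphi)\sum_{(i,j)\in E}\lambda_{ij}a_{ij}^2(\sqrt{\varphi_i}+\sqrt{\varphi_j})^2
\leq2J(\varphi)\sum_{(i,j)\in E}\lambda_{ij}a_{ij}^2(\varphi_i+\varphi_j)
=2J(\varphi).
\end{equation}
Now take $\varphi=\alpha_{t,z}$ with $t>0$.
We repeatedly use the identity $\sum_E\lambda_{ij}F_i=\sum_E\lambda_{ij}F_j$, which holds for every $F\in\mathbb{R}^V$.
Together with the inequality $\log s\geq2(1-s^{-1/2})$, it gives
\begin{align*}
-\frac{d}{dt}\sum_i\pi_i\varphi_i\log\varphi_i
&=\sum_{(i,j)\in E}\lambda_{ij}(\varphi_i-\varphi_j)\log\varphi_i
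=\sum_{(i,j)\in E}\lambda_{ij}\varphi_j\log\frac{\varphi_j}{\varphi_i}\\
&\geq\sum_{(i,j)\in E}\lambda_{ij}\big(2\varphi_j-2\sqrt{\varphi_i\varphi_j}\big)
=J(\varphi).
\end{align*}
The entropy $\sum_i\pi_i\varphi_i\log\varphi_i$ is continuous in $t\geq0$, equals $\log(1/\pi_z)$ at $t=0$, and tends to $0$.
Integrating and applying \eqref{eq.cs} proves the claim for $\alpha_{t,z}$.
Reversing every edge exchanges $L$ with $L^*$ and preserves $\pi$, $G$ and $J$, and so the claim for $\beta_{t,z}$ follows as well.
\end{proof}

Fix an edge $e'=(k,l)$, and put $\psi_t:=\alpha_{2t,k}-\alpha_{2t,l}$.
Then $\sum_i\pi_i\psi_t(i)c_i$ equals $c_k-c_l$ at $t=0$ and tends to $0$.
Since $\frac{d}{dt}\psi_t=2L\psi_t$, equation \eqref{eq.poisson} gives
\begin{equation}
\label{eq.green}
c_k-c_l=-2\int_0^\infty\sum_{e\in E}\lambda_e\nabla\psi_t(e)\,u_e\,dt.
\end{equation}
Adjointness gives $\alpha_{t,k}(z)=\beta_{t,z}(k)$, and so $\alpha_{2t,k}=e^{tL}\alpha_{t,k}=\sum_z\pi_z\beta_{t,z}(k)\alpha_{t,z}$.
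Consequently,
\begin{equation*}
\psi_t=\sum_z\pi_z\nabla\beta_{t,z}(e')\,\alpha_{t,z}.
\end{equation*}
Substituting this into \eqref{eq.green} and using $\|u_e\|_Q\leq a_e$, we obtain
\begin{equation*}
\|c_k-c_l\|_Q\leq2\int_0^\infty\sum_z\pi_z|\nabla\beta_{t,z}(e')|\,G(\alpha_{t,z})\,dt.
\end{equation*}
Multiply by $\lambda_{e'}a_{e'}$ and sum over $e'$.
Cauchy--Schwarz and Lemma~\ref{lemma.entropy} then give
\begin{equation*}
\sum_{(k,l)\in E}\lambda_{kl}a_{kl}\|c_k-c_l\|_Q
\leq2\sum_z\pi_z\int_0^\infty G(\beta_{t,z})G(\alpha_{t,z})\,dt
\leq4\sum_z\pi_z\log\frac{1}{\pi_z}.
\end{equation*}
Since $\sum_z\pi_z\log(p_z/\pi_z)\leq\log\sum_zp_z\leq0$ by Jensen's inequality, the right-hand side is at most
\begin{equation*}
4\sum_z\pi_z\log\frac{1}{p_z}=4\sum_{(i,j)\in E}\lambda_{ij}a_{ij}^2\log\frac{1}{p_ip_j},
\end{equation*}
as claimed.

\subsection{Proof of Theorem~\ref{theorem.margin}}

We first show that the enlarged sets $c_i+rQ+\epsilon\mathcal{B}$ are jointly separable.
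Otherwise, Lemma~\ref{lemma.duality} provides a network, which we normalize so that $\sum_E\lambda_{ij}=1$, and balanced points $c_i+u_{ij}+y_{ij}$ with $\|u_{ij}\|_Q\leq r$ and $\|y_{ij}\|_2\leq\epsilon$.
Any vectors $\{d_i\}_{i\in V}$ satisfy
\begin{equation}
\label{eq.energy}
\sum_{(i,j)\in E}\lambda_{ij}\langle d_i-d_j,d_i\rangle=\frac12\sum_{(i,j)\in E}\lambda_{ij}\|d_i-d_j\|_2^2.
\end{equation}
By \eqref{eq.energy} and connectivity, the kernel of the linear map $\{d_i\}_i\mapsto\{\sum_j\lambda_{ij}d_i-\sum_j\lambda_{ji}d_j\}_i$ consists of the constant families.
Its range is contained in the space of families with sum zero, and so it equals this space by a dimension count.
The family $\{\sum_j\lambda_{ji}y_{ji}-\sum_j\lambda_{ij}y_{ij}\}_i$ has sum zero.
We may therefore choose the $d_i$ so that the points $d_i+y_{ij}$ are balanced, and then the points $(c_i-d_i)+u_{ij}$ are balanced as well.

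Apply \eqref{eq.balance} to the points $d_i+y_{ij}$, taking $\varphi$ to be each coordinate of $d$ in turn.
This gives $\sum_E\lambda_{ij}\langle d_i-d_j,d_i+y_{ij}\rangle=0$, and so Cauchy--Schwarz and \eqref{eq.energy} imply
\begin{equation*}
\bigg(\sum_{E}\lambda_{ij}\|d_i-d_j\|_2\bigg)^2
\leq\sum_{E}\lambda_{ij}\|d_i-d_j\|_2^2
\leq2\epsilon\sum_{E}\lambda_{ij}\|d_i-d_j\|_2.
\end{equation*}
Next, apply Proposition~\ref{prop.localization} to the points $(c_i-d_i)+u_{ij}$ with $a_{ij}=r$ and $p_i=1/K$.
Together, these estimates give
\begin{equation*}
\sum_{(i,j)\in E}\lambda_{ij}\bigg(\frac{\|(c_i-c_j)-(d_i-d_j)\|_Q}{tr}+\frac{\|d_i-d_j\|_2}{2\epsilon}\bigg)\leq2.
\end{equation*}
Hence, $c_i-c_j\in2trQ+4\epsilon\mathcal{B}$ for some edge, which contradicts our hypothesis.

Let $f_i(x)=\langle v_i,x\rangle+b_i$ jointly separate the enlarged sets.
The $v_i$ are necessarily distinct, and
\begin{equation*}
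f_i(x)-f_j(x)>\epsilon\|v_i-v_j\|_2\qquad\forall x\in S_i,\ j\neq i.
\end{equation*}
The scores $y\mapsto\frac1M\langle Pv_i,y\rangle+b_i$ will therefore separate the projected classes provided that, for every ordered pair $i\neq j$, the unit vector $\theta:=(v_i-v_j)/\|v_i-v_j\|_2$ satisfies
\begin{equation}
\label{eq.goal}
\langle\theta,x\rangle-\frac1M\langle P\theta,Px\rangle\leq\epsilon
\qquad\forall x\in S_i.
\end{equation}
Fix such a pair.
Put $g:=P\theta$ and $h:=-(I-\theta\theta^\top)P^\top g/\|g\|_2$, which are standard Gaussian vectors in $\mathbb{R}^M$ and $\theta^\perp$, respectively.
Since $\langle P\theta,Px\rangle=\|g\|_2^2\langle\theta,x\rangle-\|g\|_2\langle h,x\rangle$ and $S_i\subseteq\mathcal{B}$, the left-hand side of \eqref{eq.goal} is at most
\begin{equation}
\label{eq.twoterms}
\bigg|\frac{\|g\|_2^2}{M}-1\bigg|+\frac{\|g\|_2}{M}\sup_{x\in S_i}\langle h,x\rangle.
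\end{equation}
Let $s:=\sqrt{2\log(3K^2/\eta)}$, so that $(\omega+s)/\sqrt{M}\leq\epsilon/4$.
The chi-squared tail bound in Lemma~1 of~\cite{LM} gives $|\|g\|_2^2-M|\leq s\sqrt{2M}+s^2$ except with probability $2e^{-s^2/2}$.
In that case, the first term in \eqref{eq.twoterms} is at most $\epsilon/2$, and $\|g\|_2\leq2\sqrt{M}$.
The supremum in \eqref{eq.twoterms} is a $1$-Lipschitz function of $h$, and its mean is at most $w(S_i)$ by Jensen's inequality.
By Gaussian concentration, it is at most $\omega+s$ except with probability $e^{-s^2/2}$, and then the second term is also at most $\epsilon/2$.
Overall, \eqref{eq.goal} fails with probability at most $3e^{-s^2/2}=\eta/K^2$, and a union bound completes the proof.

\subsection{Proofs of Theorem~\ref{theorem.gap} and Proposition~\ref{prop.needles}}

Adding rows to $P$ preserves both kinds of separation, so in each statement, it suffices to treat the extreme value of $M$.
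Both proofs use the following observation:

\begin{lemma}
\label{lemma.limit}
Take $|V|\geq2$ and, for each $i\in V$, an increasing sequence of classes $S_i^{(m)}$.
If $\{S_i^{(m)}\}_{i\in V}$ is jointly separable for every $m$, then there are affine functions $\{f_i\}_{i\in V}$, not all equal, such that $f_i\geq f_j$ on the closure of $\bigcup_mS_i^{(m)}$ for all $i,j\in V$.
\end{lemma}

\begin{proof}
For each $m$, take separating scores, subtract their average, and rescale so that the vector of all their coefficients has unit norm.
A subsequence converges.
The limiting scores have sum zero and are not all zero, and they satisfy the required inequalities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.needles}]
The scores $2i\langle e_0,x\rangle-i^2$ jointly separate the segments.
For (a), the vectors $Pe_0,Pe_i,Pe_j$ are almost surely linearly independent whenever $1\leq i<j\leq K$, and so the projected lines do not meet.

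For (b), take $M=K$, so that $Pe_1,\ldots,Pe_K$ almost surely span $\mathbb{R}^K$.
Suppose that for such a $P$, the projected segments are jointly separable for every $R$.
Lemma~\ref{lemma.limit} gives scores $f_i(y)=\langle v_i,y\rangle+b_i$, not all equal, with $f_i\geq f_j$ on the entire $i$th projected line.
Then $\langle v_j,Pe_i\rangle=\langle v_i,Pe_i\rangle$ for all $i$ and $j$, and so the $v_j$ are all equal.
This leaves $b_i\geq b_j$ for all $i$ and $j$, so the scores are all equal, a contradiction.
Thus, the events of joint separability decrease to a null event as $R\to\infty$, and their probabilities tend to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem.gap}]
Identify $\mathbb{R}^{n\times n}$ with a coordinate subspace $F\subseteq\mathbb{R}^N$, and let $c_1,\ldots,c_K\in F$ be the centers from Lemma~\ref{lemma.rankone}.
Our shape will be $Q:=Q_n+\delta\mathcal{B}$ for some $\delta>0$.
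The compact sets $c_i+\frac n2Q_n$ are pairwise disjoint, and a random projection with $n^2$ rows is almost surely injective on $F$.
We may therefore fix $\delta$ so small that the sets $P(c_i+\frac n2Q)$ are pairwise disjoint with probability $\geq1-\eta$.
Then (a) holds for the classes $S_i(r):=c_i+rQ$ whenever $r\leq2$.

Let $r_*$ be the supremum of the radii for which these classes are jointly separable.
Theorem~\ref{theorem.main} and Lemma~\ref{lemma.rankone} give $0<r_*\leq2$.
Scores that jointly separate compact sets also separate slightly larger ones, and so the classes $S_i(r_*)$ are not jointly separable.
Lemma~\ref{lemma.duality} then provides a network on some set $V$ with balanced points $x_{ij}\in S_i(r_*)$.
Orthogonal projection onto $F$ preserves balance and maps each class into itself, so we may assume $x_{ij}\in F$.
Hence,
\begin{equation*}
x_{ij}=c_i+r_*q_{ij}+r_*\delta z_{ij}
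\qquad\text{with }q_{ij}\in Q_n,\ z_{ij}\in\mathcal{B}\cap F.
\end{equation*}

Now take $M=N-n^2$.
Almost surely, $P$ is surjective and its row space meets $F$ only at $0$.
Suppose that for such a $P$, the sets $PS_i(r)$ are jointly separable for every $r<r_*$.
Apply Lemma~\ref{lemma.limit} to the projected classes indexed by $V$, and compose the resulting scores with $P$.
This gives affine functions $\{f_i\}_{i\in V}$ on $\mathbb{R}^N$, not all equal, whose gradients $v_i$ lie in the row space of $P$, and for which $f_i\geq f_j$ on $S_i(r_*)$.
By \eqref{eq.vertexwise},
\begin{equation*}
\sum_{(i,j)\in E}\lambda_{ij}\big(f_i(x_{ij})-f_j(x_{ij})\big)=0.
\end{equation*}
The terms are nonnegative, so each one vanishes.
Thus, $x_{ij}$ minimizes $f_i-f_j$ over $S_i(r_*)$, which forces $z_{ij}$ to minimize $\langle v_i-v_j,\cdot\rangle$ over $\mathcal{B}$.
It follows that $v_i-v_j$ is a multiple of $z_{ij}\in F$.
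It also lies in the row space of $P$, and so it is zero.
Then $f_i-f_j$ is constant and vanishes at $x_{ij}$, meaning $f_i=f_j$ along every edge.
By connectivity, the $f_i$ are all equal, a contradiction.

The events on which the sets $PS_i(r)$ are jointly separable therefore decrease to a null event as $r\uparrow r_*$.
For $r<r_*$ sufficiently close to $r_*$, the classes $S_i(r)$ are jointly separable and satisfy both (a) and (b).
\end{proof}

\end{document}
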